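# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR LINEAR FEDORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear FedORS is a personalized federated learning algorithm that fits a shared $k$-dimensional representation, together with a head and a sparse residual for each client. Its main theorem gives geometric convergence to a neighborhood of the true representation from $O(s\log d+k+\log n)$ samples per client and round. The original proof relies on covering numbers, the theory of restricted isometries, and a singular value bound for random matrices. We give a short proof that needs none of these. Each data matrix is tested only on a finite set of integer vectors. A single average over that set, using Maurey's sampling method, shows that both the residual step and the head step are exact. The proof is self-contained and gives the full theorem with explicit constants. It also allows twice the step size and the reuse of samples across rounds.

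## 1 INTRODUCTION

In representation-based personalized federated learning, clients learn common features and fit their own heads on top of them (Collins et al., 2021). FedORS (Anonymous, 2026) adds a local residual, estimated by $\ell_1$ minimization, for the signal that these features miss. Theorem 1 of that paper states that, in the linear model, the learned subspace approaches the true one at a geometric rate, up to an explicit error floor.

Most of the work in its proof goes into showing that the two local optimization problems have the intended solutions. For the residual, Bernstein's inequality and a covering argument establish the restricted isometry property (RIP), and the theorem that RIP implies $\ell_1$ recovery is then cited. For the head, a separate theorem on the smallest singular value of a sub-gaussian matrix is cited.

Known results can shorten this route. Oliveira (2013) and Lecué & Mendelson (2017) use Maurey's sampling method to pass from sparse vectors to arbitrary ones, which removes the need for the RIP recovery theorem. Their arguments, however, begin with a lower bound that holds uniformly over all sparse vectors. They obtain that bound by PAC-Bayesian methods and VC theory, respectively.

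Our observation is that this uniform bound can be skipped. Maurey's method, applied to a kernel vector, only produces integer vectors of small $\ell_1$ norm. There are few enough of these for a scalar Chernoff bound and a union bound to control them all. Counting the same vectors in dimension $k$ handles the head as well. This note contributes the following.

- **One lemma for both local steps.** Lemma 2 gives exact recovery of the residual when applied in dimension $d$, and uniqueness of the head when applied in dimension $k$.
- **A self-contained proof.** Beyond basic linear algebra, we use only the Markov, Jensen and Cauchy–Schwarz inequalities and Gaussian integrals. No lemma of the FedORS paper and no result from compressed sensing or random matrix theory is assumed.
- **The theorem at full strength.** The contraction rate, error floor and order of the sample size are unchanged. The step size and sampling requirements are weaker.

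Appendix A credits the ideas we use, and Appendix B contains the whole proof.

## 2 PROBLEM FORMULATION

This section fixes the notation and recalls the model of Anonymous (2026).

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf e_l$ for the standard basis vectors. The restriction of $\mathbf v$ to an index set $J$ is $\mathbf v_J$. A vector with at most $s$ nonzero entries is called $s$-sparse. Superscripts $t$ and $T$ index rounds, and $\top$ denotes transposition. Logarithms are natural.

### 2.2 Linear model

There are $n$ clients. Client $i$ observes inputs $\mathbf x\in\mathbb R^d$ with labels

$$y=\boldsymbol\theta_i^\top\mathbf x,\qquad \boldsymbol\theta_i:=\mathbf B^*\mathbf w_i^*+\mathbf s_i^*, \tag{2.1}$$

where $\mathbf B^*\in\mathbb R^{d\times k}$ has orthonormal columns and $1\le k\le d$. Let $\mathbf W^*$, $\mathbf S^*$ and $\boldsymbol\Theta=\mathbf B^*\mathbf W^*+\mathbf S^*$ be the matrices with columns $\mathbf w_i^*$, $\mathbf s_i^*$ and $\boldsymbol\theta_i$. Put

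$$r_w:=\max_i\|\mathbf w_i^*\|,\qquad r_s:=\max_i\|\mathbf s_i^*\|,\qquad \bar\sigma_{\min}^2(\mathbf W^*):=\lambda_{\min}\big(\tfrac1n\mathbf W^*\mathbf W^{*\top}\big).$$

Thus $\bar\sigma_{\min}$ is the $k$-th singular value of $\mathbf W^*/\sqrt n$, which is how it is used in Eq. (D.68) of the original proof.

## 3 LINEAR FEDORS

We recall the algorithm and its assumptions, state the theorem, and compare the available proofs.

### 3.1 Algorithm

The algorithm starts from heads $\mathbf w_i^0$ and a column-orthonormal $\mathbf B^0\in\mathbb R^{d\times k}$. We regard the initialization as fixed. A random initialization independent of the data is covered by conditioning on it.

**Client update.** In round $t$, client $i$ has a batch $\mathbf X=\mathbf X_i^t\in\mathbb R^{d\times m}$ with labels $\mathbf y=\mathbf X^\top\boldsymbol\theta_i$. It computes

$$\tilde{\mathbf s}_i^{t+1}\in\arg\min_{\mathbf s}\big\{\|\mathbf s\|_1:\ \mathbf X^\top(\mathbf B^t\mathbf w_i^t+\mathbf s)=\mathbf y\big\}, \tag{3.2}$$

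$$\mathbf s_i^{t+1}=(\mathbf I-\mathbf B^t\mathbf B^{t\top})\,\tilde{\mathbf s}_i^{t+1}, \tag{3.3}$$

$$\mathbf w_i^{t+1}\in\arg\min_{\mathbf w}\big\|\mathbf X^\top(\mathbf B^t\mathbf w+\mathbf s_i^{t+1})-\mathbf y\big\|^2, \tag{3.4}$$

$$\tilde{\mathbf B}_i^{t+1}=\mathbf B^t-\eta\big(\mathbf B^t\mathbf w_i^{t+1}-\tilde{\mathbf s}_i^{t+1}-\mathbf B^t\mathbf w_i^t\big)\mathbf w_i^{t+1\top}. \tag{3.5}$$

**Server update.** The next iterate $\mathbf B^{t+1}$ is the orthonormal factor in the QR factorization of $\frac1n\sum_i\tilde{\mathbf B}_i^{t+1}$, under any fixed sign convention.

### 3.2 Theoretical analysis

**Definition 1 (Subspace distance)** *For column-orthonormal $\mathbf U,\mathbf V\in\mathbb R^{d\times k}$, let $\operatorname{dist}(\mathbf U,\mathbf V):=\|(\mathbf I-\mathbf V\mathbf V^\top)\mathbf U\|$.*

This equals the quantity $\|\mathbf U^\top\mathbf V_\perp\|$ of the FedORS paper. The four assumptions are also taken from there.

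**Assumption 1 (Sub-gaussian)** *The columns of each batch are i.i.d. copies of a centered vector $\mathbf x$ satisfying*

$$\mathbb E\,\mathbf x\mathbf x^\top=\mathbf I,\qquad \mathbb E\,e^{\mathbf v^\top\mathbf x}\le e^{\|\mathbf v\|^2/2}\quad\text{for all }\mathbf v. \tag{3.6}$$

**Assumption 2 (Orthogonality)** $\mathbf B^{*\top}\mathbf S^*=\mathbf 0$.

**Assumption 3 (Residual sparsity)** *Each $\boldsymbol\theta_i-\mathbf B^t\mathbf w_i^t$, with $i\in[n]$ and $0\le t<T$, is $s$-sparse.*

**Assumption 4 (Incoherence)** *$\|\mathbf W^*\mathbf S^{*\top}\|\le\mu_{ws}$, and $\|\mathbf B^{t\top}\mathbf S^*\|\le\mu_{bs}$ for $0\le t<T$.*

Assumptions 3 and 4 concern the random iterates. Our proof constructs an event of the stated probability from Assumption 1 alone. On that event, every run that satisfies the other assumptions satisfies the conclusion.

**Theorem 1** *Under Assumptions 1–4, write $L:=s\log d+k+\log n$, $\delta_t:=\operatorname{dist}(\mathbf B^t,\mathbf B^*)$, and*

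$$\beta:=(1-\delta_0^2)\,\bar\sigma_{\min}^2(\mathbf W^*)-\frac{2\mu_{ws}}n,\qquad \varepsilon_0:=\frac{\mu_{bs}r_s}{\sqrt n\,\beta}+\frac{\mu_{ws}}{n\beta}.$$

*If $\beta>0$, $\varepsilon_0\le\delta_0$, $0<\eta\le 1/(r_w^2+r_s^2)$ and $m\ge2500L$, then with probability at least $1-2Te^{-L}$,*

$$\operatorname{dist}(\mathbf B^T,\mathbf B^*)\le(1-\beta\eta)^T\operatorname{dist}(\mathbf B^0,\mathbf B^*)+\varepsilon_0. \tag{3.7}$$

**Relation to the original statement.** Since $L\ge\min\{s\log d+\log n,\ k+\log n\}$, this contains Theorem 1 of Anonymous (2026) with $C=2500$ and $\tilde C=1$. We have not optimized these constants. The original requires $\eta\le1/(2(r_w^2+r_s^2))$ and a fresh batch in every round. Here different batches may be dependent, so a client may keep the same $m$ samples throughout.

**Comparison of proofs.** We know of no earlier proof of the theorem besides the original. Table 1 therefore also lists the standard arguments that could replace its sparse recovery step.

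Table 1: Routes from the distribution of the samples to exact $\ell_1$ recovery.

| Route | Probabilistic input | Passage to the kernel |
|---|---|---|
| Anonymous (2026) | Bernstein, volumetric nets, extension from nets to all sparse vectors | RIP recovery theorem |
| Mendelson et al. (2006) | Bernstein, two families of covers | Sparse approximation and convex hull inclusions |
| Oliveira (2013); Lecué & Mendelson (2017) | Uniform lower bound on sparse vectors (PAC-Bayes or VC theory), control of column norms | Maurey sampling |
| Tropp (2015) | Small-ball estimate, bounded differences, symmetrization, contraction | Width of the descent cone |
| This note | Scalar Chernoff bound on a finite set of integer vectors | Maurey sampling |

Those routes establish more than is needed here, such as isometry on all sparse vectors or guarantees for heavy-tailed data. Our saving comes from proving only the kernel property that the algorithm uses.

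## 4 CONCLUSION

The convergence theorem for linear FedORS follows from approximate norm preservation on finitely many integer vectors. This makes both local steps exact, after which the algorithm follows a deterministic recursion. The structural hypotheses are unchanged. In particular, Assumption 3 remains a strong condition on the whole trajectory, and we do not address when it holds.

## REFERENCES

Joel Andersson and Jan-Olov Strömberg. On the theorem of uniform recovery of random sampling matrices. *arXiv:1206.5986*, 2012.

Anonymous. FedORS: Sample-efficient personalized federated learning via orthogonal residual sparse components. Under review for ICLR 2027, 2026.

Richard Baraniuk, Mark Davenport, Ronald DeVore, and Michael Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

Emmanuel J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346(9–10):589–592, 2008.

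Liam Collins, Hamed Hassani, Aryan Mokhtari, and Sanjay Shakkottai. Exploiting shared representations for personalized federated learning. In *International Conference on Machine Learning*, pp. 2089–2099, 2021.

Simon Foucart and Holger Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Boris S. Kashin and Vladimir N. Temlyakov. A remark on compressed sensing. *Mathematical Notes*, 82:748–755, 2007.

Guillaume Lecué and Shahar Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904, 2017. Lemma numbers refer to arXiv:1401.2188.

Galyna V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *arXiv:1811.07038*, 2018.

Shahar Mendelson, Alain Pajor, and Nicole Tomczak-Jaegermann. Uniform uncertainty principle for Bernoulli and subgaussian ensembles. *arXiv:math/0608665*, 2006.

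Roberto I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv:1312.2903*, 2013.

Soumyabrata Pal, Prateek Varshney, Prateek Jain, Abhradeep Guha Thakurta, Gagan Madan, Gaurav Aggarwal, Pradeep Shenoy, and Gaurav Srivastava. Sample-efficient personalization: Modeling user parameters as low rank plus sparse components. *arXiv:2210.03505*, 2022.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Cheng Tang. Exponentially convergent stochastic k-PCA without variance reduction. *arXiv:1904.01750*, 2019.

Joel A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*. Birkhäuser, 2015.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

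## A RELATED WORK

**Shared representations.** Collins et al. (2021) analyze a shared linear representation with local heads, and Pal et al. (2022) study personalization with low-rank plus sparse parameters. The algorithm and theorem considered here are due to Anonymous (2026). Our Lemma 3 keeps the decomposition in their Eq. (D.61) and shortens the estimates around it. Expanding a square and noting that $\mathbf B^\top\tilde{\mathbf B}=\mathbf I$ replace two uses of Weyl's inequality and the computation of the triangular QR factor. The map in that lemma is a full-batch form of the matrix Krasulina iteration for principal component analysis (Tang, 2019).

**Sparse recovery.** The original proof follows the standard RIP route (Baraniuk et al., 2008; Candès, 2008; Foucart & Rauhut, 2013) and treats the head with Theorem 4.6.1 of Vershynin (2018). The conclusions of our Lemmas 1 and 2 are known up to constants. The first is the usual Johnson–Lindenstrauss estimate for one vector, proved with the standard Gaussian linearization of $e^{Y^2/8}$. The second is the null space property. Deducing recovery from an $\ell_2/\ell_1$ bound on the kernel is also standard (Kashin & Temlyakov, 2007; Lecué & Mendelson, 2017, Lemma 2.1).

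**Maurey's method.** The sampling idea is Maurey's (Pisier, 1981). The closest precedents for Lemma 2 are Oliveira (2013, Lemma 5.1) and Lecué & Mendelson (2017, Lemma 2.7), and Eq. (B.10) is their second-moment computation specialized to a kernel vector. Counting the possible samples is the classical way to obtain covering numbers from this method; the count we use appears, for example, in Andersson & Strömberg (2012). Livshyts (2018) uses a related random rounding to lattice points to bound smallest singular values. Our simplification is to combine the count directly with the second-moment computation, so that no uniform estimate on sparse vectors is needed, and to use the result for both local steps.

## B PROOFS

Call a random matrix $\mathbf A\in\mathbb R^{m\times p}$ *admissible* if its rows are i.i.d. and satisfy (3.6) in $\mathbb R^p$. Under Assumption 1, $\mathbf X^\top$ is admissible for every batch $\mathbf X$. So is $\mathbf X^\top\mathbf B$ for every fixed column-orthonormal $\mathbf B$, because $\mathbf B^\top\mathbf B=\mathbf I$.

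### B.1 Key lemmas

Lemma 1 controls a single vector, Lemma 2 controls the kernel, and Lemma 3 analyzes one exact round.

**Lemma 1** *If $\mathbf A$ is admissible and $\mathbf u\in\mathbb R^p$ is fixed, then with probability at least $1-2e^{-m/48}$,*

$$\tfrac m2\|\mathbf u\|^2\le\|\mathbf A\mathbf u\|^2\le2m\|\mathbf u\|^2. \tag{B.8}$$

*Proof of Lemma 1.* We may take $\|\mathbf u\|=1$. Let $Y$ be a coordinate of $\mathbf A\mathbf u$ and $g$ an independent standard Gaussian. By (3.6),

$$\mathbb Ee^{Y^2/8}=\mathbb Ee^{gY/2}\le\mathbb Ee^{g^2/8}=\tfrac2{\sqrt3}\le\tfrac76.$$

Since $e^{-x}\le e^x-2x$ for $x\ge0$ and $\mathbb EY^2=1$, we also get $\mathbb Ee^{-Y^2/8}\le\frac76-\frac14=\frac{11}{12}$. Independence of the rows, Markov's inequality and $1+x\le e^x$ give

$$\mathbb P\big(\|\mathbf A\mathbf u\|^2>2m\big)\le(\tfrac76)^me^{-m/4}\le e^{-m/12},\qquad \mathbb P\big(\|\mathbf A\mathbf u\|^2<\tfrac m2\big)\le(\tfrac{11}{12})^me^{m/16}\le e^{-m/48}.\quad\square$$

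**Lemma 2** *Let $\mathbf A\in\mathbb R^{m\times p}$ be admissible, let $q\ge0$ be an integer, and put $N=17q$. With probability at least $1-2\binom{2p+N}{N}e^{-m/48}$,*

$$\|\mathbf v_J\|_1<\tfrac12\|\mathbf v\|_1\quad\text{for all nonzero }\mathbf v\in\ker\mathbf A\text{ and all }J\subseteq[p]\text{ with }|J|\le q. \tag{B.9}$$

*Proof of Lemma 2.* The case $q=0$ is trivial, so let $q\ge1$. Let $U=\{\mathbf u\in\mathbb Z^p:\|\mathbf u\|_1\le N\}$. Each element of $U$ is the sum of a multiset of $N$ vectors from $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$, so $|U|\le\binom{2p+N}N$. By Lemma 1 and a union bound, (B.8) holds on all of $U$ with the stated probability. Fix such an $\mathbf A$.

Let $\mathbf v\in\ker\mathbf A$ with $\|\mathbf v\|_1=1$. Draw $\mathbf z_1,\dots,\mathbf z_N$ independently, each equal to $\operatorname{sign}(v_l)\mathbf e_l$ with probability $|v_l|$, and set $\mathbf u=\sum_j\mathbf z_j$. Then $\mathbf u$ and all the $\mathbf z_j$ lie in $U$, and $\mathbb E\mathbf u=N\mathbf v$. The vectors $\mathbf A\mathbf z_j$ are independent with mean $\mathbf A\mathbf v=\mathbf 0$, so their second moments add. Jensen's inequality and the two sides of (B.8) give

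$$\tfrac m2N^2\|\mathbf v\|^2\ \le\ \tfrac m2\,\mathbb E\|\mathbf u\|^2\ \le\ \mathbb E\|\mathbf A\mathbf u\|^2\ =\ N\,\mathbb E\|\mathbf A\mathbf z_1\|^2\ \le\ 2mN. \tag{B.10}$$

Hence $\|\mathbf v\|\le2/\sqrt N$, and $\|\mathbf v_J\|_1\le\sqrt q\,\|\mathbf v\|\le2/\sqrt{17}<\frac12$. $\square$

To describe an exact round, take a column-orthonormal $\mathbf B\in\mathbb R^{d\times k}$ and set

$$\mathbf W:=\mathbf B^\top\boldsymbol\Theta,\qquad\tilde{\mathbf B}:=\mathbf B+\tfrac\eta n(\boldsymbol\Theta-\mathbf B\mathbf W)\mathbf W^\top. \tag{B.11}$$

Then $\mathbf B^\top\tilde{\mathbf B}=\mathbf I$, so $\|\tilde{\mathbf B}\mathbf a\|\ge\|\mathbf a\|$ for all $\mathbf a$. In particular $\tilde{\mathbf B}$ has rank $k$. Let $\Phi(\mathbf B)$ be its orthonormal QR factor.

**Lemma 3** *Let Assumption 2 hold, and let $\beta>0$, $\varepsilon_0$ and $\eta$ be as in Theorem 1. Suppose that $\delta:=\operatorname{dist}(\mathbf B,\mathbf B^*)\le\delta_0$, $\|\mathbf B^\top\mathbf S^*\|\le\mu_{bs}$ and $\|\mathbf W^*\mathbf S^{*\top}\|\le\mu_{ws}$. Then $\beta\eta\le1$ and*

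$$\operatorname{dist}(\Phi(\mathbf B),\mathbf B^*)\le(1-\beta\eta)\,\delta+\beta\eta\,\varepsilon_0.$$

*Proof of Lemma 3.* Let $\mathbf G=\frac1n\mathbf W\mathbf W^\top$. For a unit vector $\mathbf a\in\mathbb R^k$ and $\mathbf b=\mathbf B\mathbf a$,

$$\mathbf a^\top\mathbf G\mathbf a=\tfrac1n\sum_i(\boldsymbol\theta_i^\top\mathbf b)^2=\tfrac1n\big\|\mathbf W^{*\top}\mathbf B^{*\top}\mathbf b+\mathbf S^{*\top}\mathbf b\big\|^2.$$

The middle expression is at most $\max_i\|\boldsymbol\theta_i\|^2\le r_w^2+r_s^2\le1/\eta$, by Assumption 2. Expand the square on the right and discard $\|\mathbf S^{*\top}\mathbf b\|^2$. Since $\|\mathbf B^{*\top}\mathbf b\|^2\ge1-\delta^2$, what remains is at least $(1-\delta^2)\bar\sigma_{\min}^2(\mathbf W^*)-2\mu_{ws}/n\ge\beta$. So the eigenvalues of $\mathbf G$ lie in $[\beta,1/\eta]$. This gives $\beta\eta\le1$ and $\|\mathbf I-\eta\mathbf G\|\le1-\beta\eta$.

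Let $\mathbf P=\mathbf I-\mathbf B^*\mathbf B^{*\top}$. Since $\mathbf P\boldsymbol\Theta=\mathbf S^*$, Eq. (B.11) gives

$$\mathbf P\tilde{\mathbf B}=\mathbf P\mathbf B(\mathbf I-\eta\mathbf G)+\tfrac\eta n\big(\mathbf S^*\mathbf W^{*\top}\mathbf B^{*\top}\mathbf B+\mathbf S^*\mathbf S^{*\top}\mathbf B\big).$$

The first term has norm at most $(1-\beta\eta)\delta$. As $\|\mathbf S^*\|\le\sqrt n\,r_s$, the second has norm at most $\frac\eta n(\mu_{ws}+\sqrt n\,r_s\mu_{bs})=\beta\eta\,\varepsilon_0$. Finally, every unit vector in the column space of $\Phi(\mathbf B)$ equals $\tilde{\mathbf B}\mathbf a$ for some $\|\mathbf a\|\le1$. Therefore $\operatorname{dist}(\Phi(\mathbf B),\mathbf B^*)\le\|\mathbf P\tilde{\mathbf B}\|$. $\square$

### B.2 Proof of main theorem

**Theorem 1 (restated)** *Under Assumptions 1–4, if $\beta>0$, $\varepsilon_0\le\delta_0$, $0<\eta\le1/(r_w^2+r_s^2)$ and $m\ge2500L$, then $\delta_T\le(1-\beta\eta)^T\delta_0+\varepsilon_0$ with probability at least $1-2Te^{-L}$.*

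*Proof of Theorem 1.* If $d=1$, all subspace distances vanish. So assume $d\ge2$.

**The event.** Define the deterministic sequence $\bar{\mathbf B}^0=\mathbf B^0$, $\bar{\mathbf B}^{t+1}=\Phi(\bar{\mathbf B}^t)$. For each $i\in[n]$ and $0\le t<T$, apply Lemma 2 to $\mathbf X_i^{t\top}$ with $(p,q)=(d,s)$, and to $\mathbf X_i^{t\top}\bar{\mathbf B}^t$ with $(p,q)=(k,k)$. The two binomial coefficients are at most $(2d+1)^{17s}\le d^{51s}$ and $2^{19k}$. Hence the probability that any of these instances of (B.9) fails is at most

$$2nT\big(d^{51s}+2^{19k}\big)e^{-m/48}\le2Te^{51L-m/48}\le2Te^{-L}.$$

Assume from now on that none fails. Taking $J=[k]$ in (B.9) shows that every $\mathbf X_i^{t\top}\bar{\mathbf B}^t$ is injective.

**Every round is exact.** We show by induction that $\mathbf B^t=\bar{\mathbf B}^t$ for $t\le T$. Suppose this holds for some $t<T$. Fix a client $i$, and write $\mathbf B=\mathbf B^t$ and $\mathbf X=\mathbf X_i^t$.

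By Assumption 3, the support $J$ of $\boldsymbol\rho:=\boldsymbol\theta_i-\mathbf B\mathbf w_i^t$ has at most $s$ elements. The feasible points of (3.2) are $\boldsymbol\rho+\mathbf v$ with $\mathbf v\in\ker\mathbf X^\top$. For $\mathbf v\ne\mathbf 0$, the triangle inequality and (B.9) give

$$\|\boldsymbol\rho+\mathbf v\|_1\ge\|\boldsymbol\rho\|_1+\|\mathbf v\|_1-2\|\mathbf v_J\|_1>\|\boldsymbol\rho\|_1.$$

Thus $\tilde{\mathbf s}_i^{t+1}=\boldsymbol\rho$, and $\mathbf s_i^{t+1}=(\mathbf I-\mathbf B\mathbf B^\top)\boldsymbol\theta_i$ by (3.3). The objective in (3.4) is then $\|\mathbf X^\top\mathbf B(\mathbf w-\mathbf B^\top\boldsymbol\theta_i)\|^2$, so injectivity gives $\mathbf w_i^{t+1}=\mathbf B^\top\boldsymbol\theta_i$. Eq. (3.5) becomes

$$\tilde{\mathbf B}_i^{t+1}=\mathbf B+\eta(\boldsymbol\theta_i-\mathbf B\mathbf w_i^{t+1})\mathbf w_i^{t+1\top}.$$

Its average over $i$ is the matrix $\tilde{\mathbf B}$ of (B.11). Hence $\mathbf B^{t+1}=\Phi(\mathbf B^t)=\bar{\mathbf B}^{t+1}$.

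**Contraction.** Let $\gamma=1-\beta\eta$, which lies in $[0,1)$ by Lemma 3. We claim that

$$\delta_t\le\gamma^t\delta_0+(1-\gamma^t)\varepsilon_0\qquad(0\le t\le T). \tag{B.12}$$

This holds at $t=0$. If it holds at some $t<T$, then $\delta_t\le\delta_0$, because $\varepsilon_0\le\delta_0$. By Assumption 4, Lemma 3 applies to $\mathbf B^t$ and gives $\delta_{t+1}\le\gamma\delta_t+(1-\gamma)\varepsilon_0$. This implies (B.12) at $t+1$. Taking $t=T$ proves (3.7). $\square$
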